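# A Lazy Stochastic Gradient Method and the Cost of Matching SGD in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction finds stationary points of a nonconvex finite sum faster than stochastic gradient descent (SGD), but it changes the dynamics and may end at a worse point. This paper asks how many gradients are needed to do as well as SGD itself. SGD tuned to accuracy $\varepsilon$ takes $T\asymp1/\varepsilon^2$ steps. Suppose that its gradients have norm at most $\sigma$ and receive Gaussian noise of variance $\sigma^2/\kappa$ per coordinate, where $\kappa$ lies between the dimension and the number $n$ of components. We generate its whole trajectory, up to a negligible error in total variation, from $\tilde O(\min\{1/\varepsilon^2,\,n^{2/3}\kappa^{1/3}/\varepsilon\})$ component gradients. At an extra cost depending on the dimension, the law is exact. We prove a matching lower bound, up to logarithms, in every dimension at least a constant times $\log T$. It holds for all randomized algorithms, even those that only try to reach a loss close to that of SGD. Without added noise, order $T$ gradients are necessary. In particular, the $\sqrt n/\varepsilon$ rate of biased estimators is incompatible with always finding solutions as good as those of SGD.

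## 1 Introduction

Many training problems take the finite-sum form

$$\min_{x\in\mathbb R^d}f(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

with smooth nonconvex components. We measure cost in calls to the Incremental First-order Oracle (IFO), which maps $(i,x)$ to $(f_i(x),\nabla f_i(x))$ [Agarwal and Bottou, 2015].

The reference method is SGD, shown in Alg. 1. The case $s=0$ is plain SGD. The case $s>0$ is the update behind perturbed SGD [Jin et al., 2021], stochastic gradient Langevin dynamics [Welling and Teh, 2011] and private SGD [Abadi et al., 2016].

---
**Algorithm 1:** SGD$(\{\eta_t\},s,T)$

Set $x_0=0$. For $t=0,\dots,T-1$:

1. Draw $i_t$ uniformly from $[n]$ and $\zeta_t\sim\mathcal N(0,I_d)$.
2. Set $v_t=\nabla f_{i_t}(x_t)+s\zeta_t$ and $x_{t+1}=x_t-\eta_tv_t$.

---

Variance-reduced (VR) methods reach a small gradient with fewer calls than SGD. Bi and Gunn [2019] raised a concern about this speed: a method that removes the noise of SGD may stay in minima that SGD would leave. Their method ISVRG$^+$ moves between biased and unbiased estimators in order to obtain both the speed of VR and the solutions of SGD.

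A bound on the gradient norm cannot tell whether this aim is attainable, since it does not distinguish good stationary points from bad ones. We therefore use SGD itself as the benchmark. How many IFO calls are needed to guarantee, on every problem, a solution as good as the one SGD finds?

**Table 1:** IFO complexity for fixed $L,\Delta,\sigma$ and small $\varepsilon$. The notation is defined in Section 2. The fourth row assumes $C\log T\le d\le\kappa\le n$.

| Guarantee | Method | IFO calls |
|---|---|---|
| Small gradient | SGD | $O(1/\varepsilon^2)$ |
| Small gradient | MSVRG [Reddi et al., 2016] | $O(\min\{1/\varepsilon^2,n^{2/3}/\varepsilon\})$ |
| Small gradient | SPIDER, PAGE | $O(n+\sqrt n/\varepsilon)$ |
| **Law or loss of SGD, $s>0$** | **Alg. 1 or Alg. 2** | $\tilde\Theta(\min\{1/\varepsilon^2,n^{2/3}\kappa^{1/3}/\varepsilon\})$ |
| **Law or loss of SGD, $s=0$** | **Alg. 1** | $\Theta(1/\varepsilon^2)$ |

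**Contributions**

- We introduce Lazy SGD, which has the same law as Alg. 1 for $s>0$ but can skip most gradient evaluations. It keeps the sampling noise of SGD as well as the added noise. No convexity, contraction or mixing assumption is used.
- We construct problems on which SGD nearly reaches the global minimum, while any given algorithm with substantially fewer calls than Lazy SGD and SGD makes almost no progress.
- These results determine the cost of matching SGD up to logarithms when $\kappa\le n$. For this goal, the exponent $2/3$ known from SVRG is optimal among all algorithms.
- We show that the added noise is needed. In the worst case, the cost of plain SGD can be reduced by at most a constant factor.

## 2 Preliminaries

Fix $L,\Delta,\sigma>0$. Let $\mathcal F_n$ be the class of sums (1) with

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\qquad\|\nabla f_i(x)\|\le\sigma,\qquad f(0)-\inf f\le\Delta .$$

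We assume $0\le s\le\sigma/\sqrt d$, so the added noise does not change the order of the second moment of $v_t$. For $s>0$ write $\kappa=\sigma^2/s^2\ge d$. For $0<\varepsilon\le\min\{\sigma^2,L\Delta\}$, the standard tuning of SGD is

$$M=\frac{\sigma^2}{\varepsilon},\qquad K=\frac{L\Delta}{\varepsilon},\qquad\eta_t=\eta=\frac1{2LM},\qquad T=4\lceil KM\rceil.\tag{2}$$

It gives the following classical guarantee [Ghadimi and Lan, 2013].

**Theorem 1.** *For $f\in\mathcal F_n$, Alg. 1 with tuning (2) satisfies $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\varepsilon$.*

Indeed, smoothness gives $\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\eta\mathbb E\|\nabla f(x_t)\|^2+L\eta^2\sigma^2$, and we sum over $t$.

We compare other algorithms with this run in a strong sense and in a weak sense. Algorithms may be randomized, may choose indices and points adaptively, and may output any point. Their cost is the largest expected number of IFO calls over $\mathcal F_n$.

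**Definition 1.** *An algorithm $\delta$-reproduces SGD if, for every $f\in\mathcal F_n$, it outputs a sequence whose law is within total variation distance $\delta$ of the law of $(x_0,\dots,x_T)$.*

**Definition 2.** *An algorithm matches SGD if, for every $f\in\mathcal F_n$, its output $\hat x$ satisfies $f(\hat x)\le\operatorname{median}f(x_T)+\Delta/2$ with probability at least $1/3$.*

Reproducing with $\delta\le1/6$ implies matching. Our upper bound is for Definition 1 and our lower bound is for Definition 2. The letters $c,C$ denote positive universal constants, and tildes hide powers of $\log(T/\delta)$.

## 3 Related works

SVRG [Johnson and Zhang, 2013] finds a point with $\mathbb E\|\nabla f\|^2\le\varepsilon$ in $O(n+n^{2/3}K)$ calls [Reddi et al., 2016; Allen-Zhu and Hazan, 2016]. The biased estimators of SPIDER [Fang et al., 2018] and PAGE [Li et al., 2021] need $O(n+\sqrt nK)$ calls. Peng et al. [2026] proved that this is optimal for individually smooth components. These results concern stationarity, and do not compare the loss reached with that of SGD. Defazio and Bottou [2019] report that VR is often ineffective in deep learning.

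Exact simulation of diffusions goes back to Beskos and Roberts [2005]; see Chen et al. [2026b] for recent results. The closest upper bound to ours is Theorem 3.6 of Chen et al. [2026a]. It simulates the proximal sampler in total variation with an SVRG estimator, and its cost contains terms $\sqrt{nd}$ and $n^{2/3}d^{1/3}$ analogous to those in Eq. (6). That chain depends only on the average $f$. The law of SGD depends on the individual components, and we must reproduce it while making no query at most steps. Firefly Monte Carlo [Maclaurin and Adams, 2014] skips likelihood terms while preserving a stationary law. LAG [Chen et al., 2018] reuses stale gradients but changes the iterates.

Several of our tools are borrowed. Lemma 1 is a minorization in the manner of Nummelin [1978] and of the privacy blanket of Balle et al. [2019]. The dyadic decomposition appears in private counting [Dwork et al., 2010], and nested gradient differences appear in Zhou et al. [2018]. The lower bound uses sign tables with column sums of square-root size, as do Peng et al. [2026]. It also uses the idea of hiding an integration problem in a differential equation [Heinrich and Milla, 2008]. We are not aware of an earlier characterization of the IFO complexity of either definition in Section 2.

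## 4 Lazy SGD and its optimality

The guiding observation is that a small unknown shift of a Gaussian rarely has to be looked at. We write each gradient as a short sum of gradient differences and give each difference a share of the added noise. A difference is then evaluated only with a probability proportional to its size relative to that noise. The longer proofs are in the appendix.

### 4.1 Lazy estimator analysis

For a parameter $D\ge1$, let $\beta_D=0$ if $D\ge d$, and $\beta_D=e^{-D/2}$ otherwise.

**Lemma 1.** *Let $u\in\mathbb R^d$ be unknown, with a known bound $\|u\|\le r$. There is a sampler $\mathrm{Lazy}(u,r)$ that reads $u$ with probability $p=\min\{1,2r\sqrt D\}$ and whose output is within total variation distance $\beta_D$ of $\mathcal N(u,I)$.*

*Proof.* The cases $p=0$ and $p=1$ are immediate. Otherwise $r<1/2$. Let $\pi_u$ be the density of $\mathcal N(u,I)$, and let $\pi$ be a density that does not depend on $u$.

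With probability $1-p$, draw from $\pi$. With probability $p$, read $u$ and draw from the density proportional to $(\pi_u-(1-p)\pi)_+$. Put $\beta=\int((1-p)\pi-\pi_u)_+$. The output density is

$$(1-p)\pi+\frac p{p+\beta}\big(\pi_u-(1-p)\pi\big)_+ .$$

It exceeds $\pi_u$ only where $(1-p)\pi>\pi_u$. Its distance from $\pi_u$ is therefore $\beta$, which is at most the $\pi$-probability that $\log(\pi_u/\pi)<-p$.

If $D\ge d$, take $\pi=\mathcal N(0,(1+\gamma)^{-1}I)$ with $\gamma=r/\sqrt d$. For every $z$,

$$\log\frac{\pi_u(z)}{\pi(z)}=-\frac d2\log(1+\gamma)+\frac\gamma2\|z\|^2+\langle u,z\rangle-\frac{\|u\|^2}2\ge-\frac{d\gamma}2-\frac{r^2}{2\gamma}-\frac{r^2}2\ge-p .$$

Hence $\beta=0$. If $D<d$, take $\pi=\mathcal N(0,I)$. Then $\log(\pi_u/\pi)<-p$ implies $\langle u,z\rangle<-r\sqrt D$, which has probability at most $e^{-D/2}$. □

The second branch can be sampled by rejection from $\pi_u$, with acceptance probability $p+\beta\ge p$. It thus uses at most one trial in expectation per call of the sampler.

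Number the visits to component $i$ by $b=0,1,\dots$, and let $z_{i,b}$ be the iterate at visit $b$. For $b\ge1$, let $m(b)$ be the largest power of two dividing $b$, and put

$$u_{i,b}=\nabla f_i(z_{i,b})-\nabla f_i(z_{i,b-m(b)}).$$

Define $\mathcal A(0)=\emptyset$ and $\mathcal A(b)=\{b\}\cup\mathcal A(b-m(b))$. For $b<T$, this set has at most $J=\lceil\log_2T\rceil$ elements. Each $a\in\mathcal A(b)$ satisfies $a\le b<a+m(a)$, and

$$\nabla f_i(z_{i,b})=\nabla f_i(z_{i,0})+\sum_{a\in\mathcal A(b)}u_{i,a}.\tag{3}$$

So $u_{i,a}$ is used during $m(a)$ consecutive visits. Alg. 2 prepares all its noisy copies at once, with one lazy draw of their mean.

---
**Algorithm 2:** Lazy SGD$(\{\eta_t\},s,T,L,D)$

Set $x_0=0$. For $t=0,\dots,T-1$:

1. Draw $i=i_t$ uniformly from $[n]$. Let $b$ be the number of earlier visits to $i$, and set $z_{i,b}=x_t$.
2. If $b=0$, evaluate and store $\nabla f_i(z_{i,0})$.
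3. If $b\ge1$, put $m=m(b)$ and $\lambda=\sqrt{Jm}/s$. Then:
   - Draw $\bar u=\lambda^{-1}\mathrm{Lazy}\big(\lambda u_{i,b},\ \lambda L\|z_{i,b}-z_{i,b-m}\|\big)$. Reading $u_{i,b}$ costs two IFO calls.
   - Draw independent $\xi_0,\dots,\xi_{m-1}\sim\mathcal N(0,s^2I/J)$, and let $\bar\xi$ be their mean.
   - Set $\hat u_{i,b,b+q}=\bar u+\xi_q-\bar\xi$ for $0\le q<m$.
4. Draw $\zeta_t'\sim\mathcal N\big(0,(1-|\mathcal A(b)|/J)s^2I\big)$.
5. Set $v_t=\nabla f_i(z_{i,0})+\sum_{a\in\mathcal A(b)}\hat u_{i,a,b}+\zeta_t'$ and $x_{t+1}=x_t-\eta_tv_t$.

---

**Theorem 2.** *Let each $f_i$ be $L$-smooth, let $s>0$ and let $T\ge2$. The laws of $(i_t,v_t,x_{t+1})_{t<T}$ under Alg. 1 and Alg. 2 are within total variation distance $T\beta_D$. In particular, they are equal when $D=d$.*

*Proof.* The mean of a Gaussian sample is independent of the centered sample. So if the lazy draw is exact, the $m$ vectors produced in step 3 are, given the past, independent with law $\mathcal N(u_{i,b},s^2I/J)$.

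Consider the ideal algorithm that sets $\hat u_{i,a,b}=u_{i,a}+\xi'_{i,a,b}$, with all $\xi'_{i,a,b}$ independent and distributed as $\mathcal N(0,s^2I/J)$. Smoothness justifies the bound passed to the sampler. By Lemma 1, Alg. 2 can be coupled to agree with the ideal algorithm with probability at least $1-T\beta_D$.

By (3), the ideal algorithm has

$$v_t=\nabla f_i(x_t)+\sum_{a\in\mathcal A(b)}\xi'_{i,a,b}+\zeta'_t .$$

By induction, the earlier outputs depend only on the indices and on the Gaussian variables belonging to earlier visits. The noise in this display is therefore independent of them and has covariance $s^2I$. This is the law of Alg. 1. □

The same proof applies to any rule that chooses $(i_t,x_t)$ from the earlier outputs and independent randomness. We next bound the cost for an arbitrary deterministic learning rate schedule.

**Theorem 3.** *Let $f\in\mathcal F_n$ and $s>0$. Put $\Lambda=2L\sqrt{DJ}/s$ and $V=\sum_{t<T}\eta_t\mathbb E\|\nabla f(x_t)\|$, where the expectation is under Alg. 1. The expected number of IFO calls of Alg. 2 is at most*

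$$\min\{n,T\}+12\,T^{1/3}(\Lambda nV)^{2/3}+9J\Lambda\sigma\Big(nT\sum_{t<T}\eta_t^2\Big)^{1/2}+2T^2\beta_D.\tag{4}$$

Under (2), Theorem 1 gives $V\le\eta T\sqrt\varepsilon$. Choose

$$D=\min\{d,\ 2\log(T^2/\delta)\}.\tag{5}$$

If $\varepsilon$ is small enough that $M\le K^2$, then $\min\{n,T\}\le n^{2/3}T^{1/3}\le2n^{2/3}K$. Hence Alg. 2 $\delta$-reproduces SGD at cost

$$O\Big(K(DJn^2\kappa)^{1/3}+KJ\sqrt{DJn\kappa}\Big).\tag{6}$$

This includes $\delta=0$, with $D=d$. SGD itself makes order $KM$ calls.

### 4.2 Lower bound analysis

The next theorem makes no assumption on the form of the algorithm, its bias, its memory or its running time. Define

$$Q_0=\begin{cases}K\min\big\{M,\ (n^2\kappa/\log T)^{1/3},\ n\big\},&s>0,\\ T,&s=0.\end{cases}$$

**Theorem 4.** *There are universal constants $c,C,n_0$ and a threshold $\varepsilon_0=\varepsilon_0(L,\Delta,\sigma)>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $n\ge n_0$, $d\ge C\log T$ and $0\le s\le\sigma/\sqrt d$. For every algorithm of cost at most $cQ_0$, there is $f\in\mathcal F_n$ with $f(0)=0$ such that*

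$$\mathbb P\big(f(x_T)\le-0.95\Delta\big)\ge0.99,\qquad\mathbb P\big(f(\hat x)\ge-0.01\Delta\big)\ge0.99 .$$

*Here $x_T$ is the last iterate of Alg. 1 with tuning (2), and $\hat x$ is the output of the algorithm.*

Since $\inf f\ge-\Delta$, SGD ends within $0.05\Delta$ of the global minimum.

The construction has $k\asymp\log T$ gentle slopes with ripples that differ between components. The position of SGD on each slope accumulates a weak bias of the ripples and so records one hidden bit. The $k$ bits specify the direction of a cone that contains all points of low loss. SGD drifts into this cone. Another algorithm must learn a substantial amount about the bits to find it, and one IFO call gives only $O(k/Q_0)$ information about them.

### 4.3 Combining the upper and lower bounds

If $\kappa\le n$, then $\sqrt{n\kappa}\le(n^2\kappa)^{1/3}\le n$. Running Alg. 1 or Alg. 2, whichever has the smaller bound, and applying Theorem 4 gives the main result.

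**Corollary 1.** *Let $\varepsilon\le\varepsilon_0$, $n\ge n_0$, $C\log T\le d\le\kappa\le n$ and $0<\delta\le1/6$. The optimal cost of matching SGD and the optimal cost of $\delta$-reproducing SGD are both*

$$\tilde\Theta\left(\min\left\{\frac{L\Delta\sigma^2}{\varepsilon^2},\ \frac{n^{2/3}\kappa^{1/3}L\Delta}{\varepsilon}\right\}\right).$$

*For $s=0$ and any $d\ge C\log T$, both costs are $\Theta(L\Delta\sigma^2/\varepsilon^2)$.*

Thus reaching the loss of SGD is, up to logarithms, as hard as reproducing its entire trajectory. When $s=\sigma/\sqrt d$ and $d$ is polylogarithmic in $T$, the cost is the MSVRG rate of Table 1.

## 5 Application

**Biased estimators.** Since $\kappa\ge d\ge C\log T$, Theorem 4 gives the lower bound $\Omega(K\min\{M,n^{2/3}\})$ at every admissible noise level. Fix $L,\Delta,\sigma$ and let $n\to\infty$ with $n=o(\varepsilon^{-2})$. Then $n+\sqrt nK$ is of smaller order than this bound. No method with the cost of SPIDER or PAGE can match SGD in this range, even if it adds noise or switches estimators.

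The same holds for any method with the cost $O(\min\{1/\varepsilon^2,n^{1/5}/\varepsilon\})$ stated for ISVRG$^+$; we do not rely on that statement. In the worst case, the combination sought by Bi and Gunn is attainable at exponent $2/3$, given added noise, and at no smaller exponent.

**Transfer of guarantees.** With $D=d$, every statement about the law of noisy SGD holds unchanged for Lazy SGD. This includes exit times from local minima, the probability of selecting each minimum, and test error. It also includes differential privacy of the released iterates, though not of the query pattern. For fixed $n,d,s$, Eq. (6) gives these guarantees with $\tilde O(\sqrt T)$ gradient evaluations in place of $T$.

## 6 Discussion

We have separated two tasks in nonconvex finite-sum optimization. The dependence on $n$ is $\sqrt n$ for finding some stationary point, and $n^{2/3}$ for guaranteeing a point as good as that of noisy SGD. The second rate is attained without changing the law of SGD.

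The saving is in oracle calls. If the blocks in step 3 are generated sequentially as Gaussian bridges, Alg. 2 uses $O(T\log T)$ vector operations in expectation and stores $O(n\log T)$ vectors. It is therefore relevant when a gradient costs much more than a vector operation.

The lower bound is a worst-case statement, and its instance depends on the tuning (2). For $s=0$ the instance has identical components and uses the sensitivity of a noiseless trajectory.

One range of noise levels remains open. If $s>0$ and $n<\min\{\kappa,M\}$, our bounds are $\tilde\Omega(nK)$ and $\tilde O(K\min\{M,\sqrt{n\kappa}\})$. Outside this range they agree up to logarithms under the hypotheses of Theorem 4.

## Appendix A: Proof of Theorem 3

First visits cost at most $\min\{n,T\}$ calls. A visit $(i,b)$ with $b\ge1$ and $m=m(b)$ costs two calls with conditional probability

$$p_{i,b}=\min\{1,\ \Lambda\sqrt m\,\|z_{i,b}-z_{i,b-m}\|\}.$$

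The sum of these probabilities is a function of the indices and iterates, with values in $[0,T]$. By Theorem 2, we may take its expectation under Alg. 1 at the price of the last term of (4).

Fix a power of two $m$ and consider the visits with $m(b)=m$. There are at most $T/m$ of them. Let $t_{i,b}$ be the time of visit $(i,b)$. For fixed $i$, the intervals $[t_{i,b-m},t_{i,b})$ are disjoint. Put $e_t=\eta_t(v_t-\nabla f(x_t))$. Then $\|z_{i,b}-z_{i,b-m}\|\le A_{i,b}+B_{i,b}$, where

$$A_{i,b}=\sum_t\eta_t\|\nabla f(x_t)\|,\qquad B_{i,b}=\Big\|\sum_te_t\Big\|,$$

and both sums run over the interval of the visit. Disjointness gives $\mathbb E\sum A_{i,b}\le nV$.

The $e_t$ are martingale differences with $\sum_t\mathbb E\|e_t\|^2\le\varsigma^2:=2\sigma^2\sum_t\eta_t^2$. The times $t_{i,b}+1$, capped at $T$, are stopping times. Shift both ends of every interval forward by one. By optional stopping, the squared increments over the shifted intervals have total expectation at most $\varsigma^2$ for each $i$.

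Undoing the shift changes each increment by two endpoint terms. Each time $t$ is an endpoint of at most one of the intervals considered. Minkowski's inequality and then Cauchy–Schwarz give

$$\Big(\mathbb E\sum B_{i,b}^2\Big)^{1/2}\le(\sqrt n+2)\varsigma,\qquad\mathbb E\sum B_{i,b}\le3\varsigma\sqrt{nT/m}.$$

Consequently,

$$\mathbb E\sum_{m(b)=m}p_{i,b}\le\min\{T/m,\ \Lambda\sqrt m\,nV\}+3\Lambda\varsigma\sqrt{nT}.$$

The two arguments of the minimum cross at the value $T^{1/3}(\Lambda nV)^{2/3}$. Summing the two geometric series over powers of two gives at most six times this value. There are at most $J$ values of $m$, and each read costs two calls. This proves (4). □

## Appendix B: Hiding one bit in a slope

In Appendices B and C, limits are taken as $\varepsilon\to0$ with $L,\Delta,\sigma$ fixed. They are uniform in $n,d,s$. Set

$$k=\lceil32\log T\rceil,\qquad w=\frac1{100}\sqrt{\varepsilon/k},\qquad S=T/4,\qquad Y=\eta wS,$$

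and assume $d\ge100k$. For a tuple of functions $g_1,\dots,g_n:\mathbb R\to\mathbb R$ with average $\bar g$, consider the chain

$$X_0=0,\qquad X_{t+1}=X_t+\eta\big(g_{i_t}(X_t)-s\zeta_t\big),\qquad\zeta_t\sim\mathcal N(0,1).\tag{7}$$

A query $(i,x)$ to the tuple returns $g_i(x)$ and $\int_0^xg_i$.

**Lemma 2.** *Fix $\Gamma\ge1$. For $n\ge n_0$ and small enough $\varepsilon$, there are laws $\mathcal P_+,\mathcal P_-$ on tuples and numbers $m_0,r$ with*

$$\max\{\eta w/T,\ \eta s\sqrt T\}\le r\le\eta\sigma\sqrt{T/k}$$

*such that the following hold, with $C$ independent of $\Gamma$.*

*(a) Each $g_i$ is $L/2$-Lipschitz, satisfies $|g_i|\le\sigma/(4\sqrt k)$, and equals $w$ outside $[0,Y/8]$. Moreover $w/4\le\bar g\le2w$.*

*(b) If the tuple is drawn from $\mathcal P_\pm$, then $\mathbb E(X_S-m_0\mp\Gamma r)^2\le Cr^2$.*

*(c) For $\omega\in\{\pm1\}^k$, draw $k$ independent tuples from $\mathcal P_{\omega_1},\dots,\mathcal P_{\omega_k}$. If an adaptive procedure makes at most $q$ queries to each tuple, the KL divergence between its transcripts under any two values of $\omega$ is at most $C\Gamma^2kq/Q_0$.*

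### B.1 The case $s=0$

Fix a Lipschitz function $\psi$ supported on $[-\frac12,\frac12]$, with integral zero and equal to $1$ on $[-\frac18,\frac18]$. Put $\ell=\eta w$, $a=w/(8T)$ and $B=\lfloor S/8\rfloor-1$. Let every $g_i$ equal

$$g(x)=w+a\sum_{j=1}^Bb_j\psi(x/\ell-j).$$

Under $\mathcal P_\pm$, the $b_j$ are independent signs with mean $\pm\Gamma/\sqrt B$. The Lipschitz constant is $O(a/\ell)=O(L/K)$, so (a) holds.

By induction, $|X_t-t\ell|\le t\eta a\le\ell/8$. Hence $X_S=Y+\eta a\sum_jb_j$, and (b) holds with $m_0=Y$ and $r=\eta a\sqrt B$.

Since $\psi$ has integral zero, each query depends on at most one sign. Revealing a sign contributes divergence at most $C\Gamma^2/B$, and the chain rule gives (c).

### B.2 The case $s>0$

**Parameters.** Put $\tau=\max\{s,\,2w,\,2w\sqrt{M/n}\}$. Then $\tau\le\sigma/(10\sqrt k)=10w\sqrt M$. Let $A$ be the largest even integer with

$$N:=A^2\le\min\{n,\ \tau/(L\eta w)\}.$$

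The minimum is at least $\min\{n,4M\}$. We may therefore assume that $N$ exceeds any given constant and is at least half of the minimum. Define

$$a=(NL\eta w\tau^2)^{1/3},\quad\ell=\frac{20a}L,\quad\rho=\frac a{Aw},\quad B=\Big\lfloor\frac Y{8\ell}\Big\rfloor,\quad Z=B\ell,\quad r=\eta\tau\sqrt T .$$

Substitution gives

$$w\le a\le\tau,\qquad\frac{\eta\tau^2}{\ell w}=\frac{\rho^2}{20},\qquad\rho^6=\frac{(L\eta)^2\tau^4}{Nw^4}\le\frac{2500}N.\tag{8}$$

So $\rho$ can be made smaller than any given constant by choosing $n_0$ large. Also $Y/\ell\ge K/(400\sqrt M)\to\infty$. Thus $B\to\infty$, $Z\asymp Y$, and

$$B\rho^2\ell^2\asymp r^2,\qquad NB\asymp T\min\{1,(nL\eta w/\tau)^{2/3}\}\ge cQ_0.\tag{9}$$

For the last inequality, the three candidates for $\tau$ make $T(nL\eta w/\tau)^{2/3}$ of order $K(n^2\kappa/k)^{1/3}$, $K(n^2M)^{1/3}$ and $Kn$, respectively.

**Construction.** Given $\theta\in\{\pm1\}^B$, draw an $N\times B$ table of signs with independent columns. Column $j$ is uniform among sign vectors with sum $\theta_jA$. Assign each row to $\lfloor n/N\rfloor$ components, and assign a row of zeros to the remaining components. Write $b_{ij}$ for the entry of component $i$ in column $j$. On the cell $I_j=[(j-1)\ell,j\ell]$, set

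$$g_i(x)=w+(ab_{ij}-w/2)\sin(2\pi x/\ell),$$

and set $g_i=w$ outside $[0,Z]$. With $\alpha=N\lfloor n/N\rfloor/n\in[\frac12,1]$,

$$\bar g(x)=w\big(1-(\tfrac12-\alpha\rho\theta_j)\sin(2\pi x/\ell)\big)\quad\text{on }I_j .$$

We have $|g_i|\le2.5a$ and $|g_i'|\le3\pi a/\ell\le L/2$, so (a) holds.

A step of (7) involves only one column and a uniform index. The law of the chain therefore depends on the table only through $\theta$. Let $F(\theta)=\mathbb E[X_S\mid\theta]$.

**Step 1: dependence on the starting point.** Fix a table and let $\Psi_t(x)=\mathbb E[X_t\mid X_0=x]$. We claim that for $x\le y$,

$$0\le\Psi_t(y)-\Psi_t(x)\le8(y-x+3\eta a+\eta s).\tag{10}$$

The maps $x\mapsto x+\eta g_i(x)$ are nondecreasing, which gives the left inequality.

Start the chain at $x$. Let $\nu$ be the first time it reaches $[y,\infty)$, capped at $t$. Monotonicity and $\bar g\le2w$ give

$$\Psi_{t-\nu}(X_\nu)\ge\Psi_{t-\nu}(y)-(y-X_\nu)_+\ge\Psi_t(y)-2\eta w\nu-(y-X_\nu)_+ .$$

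Here we used that $X_\nu<y$ forces $\nu=t$. The left side has expectation $\Psi_t(x)$. Since $\bar g\ge w/4$, optional stopping gives

$$\tfrac14\eta w\,\mathbb E\nu+\mathbb E(y-X_\nu)_+\le y-x+\mathbb E(X_\nu-y)_+ .$$

A Gaussian $\xi$ satisfies $\mathbb E[\xi-y\mid\xi\ge y]\le(\mathbb E\xi-y)_++\operatorname{sd}(\xi)$. Applied to the crossing step, given the past and the index, this yields $\mathbb E(X_\nu-y)_+\le3\eta a+\eta s$. Claim (10) follows.

By (10), each increment of the martingale $\Psi_{S-t}(X_t)$ has conditional variance at most $C\eta^2\tau^2$. Hence

$$\operatorname{Var}(X_S\mid\theta)\le Cr^2.\tag{11}$$

Let $\bar\Psi_t(x)=\mathbb E\Psi_t(x+\eta s\zeta)$. We also have

$$|\bar\Psi_t(x)-\bar\Psi_t(y)|\le80\eta a\qquad\text{if }|x-y|\le2\eta a.\tag{12}$$

For $s\le a$, this follows directly from (10). For $s>a$, use

$$|\bar\Psi_t'(x)|=\frac{\big|\mathbb E[(\Psi_t(x+\eta s\zeta)-\Psi_t(x))\zeta]\big|}{\eta s}\le40 .$$

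**Step 2: time spent in a cell.** Let $U(x)=\int_{-\infty}^xe^{-|z-z_j|/\ell}\,dz$, where $z_j$ is the midpoint of $I_j$. Then $0\le U\le2\ell$, and for every real $h$,

$$U(x+h)-U(x)\ge\ell\,U'(x)(1-e^{-h/\ell}).$$

At a fixed point, the values $g_i(x)$ lie in an interval of length $2a$. By Hoeffding's lemma and (8), a step $h$ of the chain satisfies

$$\mathbb E[e^{-h/\ell}\mid X_t]\le\exp\Big(-\frac{\eta w}{4\ell}+\frac{\eta^2(a^2+s^2)}{2\ell^2}\Big)\le1-\frac{\eta w}{16\ell}.$$

Summing gives $\sum_t\mathbb EU'(X_t)\le32\ell/(\eta w)$. Since $U'\ge1/2$ on $I_j$, the expected number of visits to $I_j$ is at most $64\ell/(\eta w)$.

**Step 3: influence of one cell.** Let $\theta,\theta'$ differ only at $j$. Choose corresponding tables that differ in exactly $A$ entries, and let $P,P'$ be their transition operators. Two coupled steps differ only if the chain is in $I_j$ and the index belongs to a changed row. The latter has probability at most $1/A$, and the steps then differ by at most $2\eta a$.

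Apply the identity $P^S-P'^S=\sum_{t<S}P^t(P-P')P'^{S-1-t}$ to the function $x\mapsto x$. By (12) and Step 2,

$$|F(\theta)-F(\theta')|\le\frac{64\ell}{\eta w}\cdot\frac1A\cdot80\eta a\le C\rho\ell.\tag{13}$$

**Step 4: the two extreme slopes.** For $\theta=\pm\mathbf 1$, put $\Phi_\pm(x)=\int_0^xw/\bar g$. Its derivative lies in $[\frac12,4]$ and is $C/\ell$-Lipschitz. By Taylor's formula and (8),

$$\mathbb E\Phi_\pm(X_S)=S\big(\eta w+O(\eta^2\tau^2/\ell)\big)=Y+O(\rho^2Y).$$

Since $\bar g=w$ beyond $Z$,

$$|\Phi_\pm(x)-\Phi_\pm(Z)-(x-Z)|\le3(Z-x)_+ .$$

Moreover $\mathbb EX_S\ge Y/4\ge Z$, so (11) gives $\mathbb E(Z-X_S)_+\le Cr$. Therefore

$$F(\pm\mathbf 1)=Y+Z-\Phi_\pm(Z)+O(\rho^2Y+r).$$

Integration over full periods gives $\Phi_\pm(Z)=Z\big(1-(\frac12\mp\alpha\rho)^2\big)^{-1/2}$. The derivative of $(1-z^2)^{-1/2}$ is at least $1/4$ on $[\frac14,\frac34]$, so $\Phi_-(Z)-\Phi_+(Z)\ge\rho Z/4$. By (9), $r\asymp\rho Z/\sqrt B$. For small $\rho$ and large $B$, we obtain

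$$F(\mathbf 1)-F(-\mathbf 1)\ge\rho Z/5.\tag{14}$$

**Step 5: choice of the two laws.** Let $\mu(p)=\mathbb EF(\theta)$ when the $\theta_j$ are independent and equal $+1$ with probability $p$. By (13), $|\mu'|\le C\rho Z$. By (14), there is a universal $p_0\in(0,\frac12)$ with

$$\mu(1-p_0)-\mu(p_0)\ge\rho Z/10 .$$

Divide $[p_0,1-p_0]$ into $\lfloor\rho Z/(20\Gamma r)\rfloor\ge c\sqrt B/\Gamma$ equal intervals. On one of them, $\mu$ increases by at least $2\Gamma r$. By continuity, this interval contains $p_-<p_+$ with

$$\mu(p_+)-\mu(p_-)=2\Gamma r,\qquad p_+-p_-\le C\Gamma/\sqrt B .$$

Let $\mathcal P_\pm$ be the law with parameter $p_\pm$, and put $m_0=(\mu(p_+)+\mu(p_-))/2$. The Efron–Stein inequality, (13) and (9) give $\operatorname{Var}F(\theta)\le CB\rho^2\ell^2\le Cr^2$. Together with (11), this proves (b).

**Step 6: information in a query.** The integral of $g_i$ over a full cell is $w\ell$. Each answer is thus determined by at most one table entry. Strengthen the oracle so that it reveals this entry. Once $N/4$ entries of a column have been revealed, the next request to that column reveals all of it.

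Given any history, the columns of all the tuples remain independent. The posterior log-odds of $\theta_j$ under $p_+$ and under $p_-$ differ by exactly the difference $\gamma$ of the prior log-odds, and $\gamma\le C\Gamma/\sqrt B$. The posterior probabilities therefore differ by at most $\gamma/4$.

Suppose that $t<N/4$ entries of a column are known, of which $t_+$ are positive. Given $\theta_j$, the next entry is positive with probability

$$\frac{(N+\theta_jA)/2-t_+}{N-t}\in\Big[\frac18,\frac78\Big].$$

These two probabilities differ by at most $4/(3A)$. The predictive probabilities under $p_+$ and $p_-$ thus differ by at most $\gamma/(3A)$. Their KL divergence, in either direction, is at most $2\gamma^2/N$.

Revealing a whole column contributes at most the divergence between the two posteriors of $\theta_j$, which is at most $\gamma^2/8$. This happens at most $4q/N$ times per tuple. By the chain rule and (9), the total divergence is at most

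$$3kq\gamma^2/N\le C\Gamma^2kq/Q_0 .$$

This proves (c) and completes the proof of Lemma 2. □

## Appendix C: Proof of Theorem 4

We choose a large universal $\Gamma$, then a large universal $C_1$, then the constant $c$ of the theorem, and finally $\varepsilon_0$.

### C.1 The instance

Draw $\omega$ uniformly from $\{\pm1\}^k$. The function depends on $2k+1$ coordinates $x^0,\dots,x^{2k}$. For $1\le j\le k$, draw independent tuples $(g_i^j)_i\sim\mathcal P_{\omega_j}$. For $j=0$ and $j>k$, let $g_i^j\equiv w$.

Let $\chi$ equal $1$ on $[-Y,9Y]$, vanish outside $[-2Y,10Y]$, and be linear in between. Define the background

$$f_i^{\rm bg}(x)=-\sum_{j=0}^{2k}\int_0^{x^j}\chi(z)g_i^j(z)\,dz .$$

By Lemma 2(a) and $w/Y\le2L/K$, each $f_i^{\rm bg}$ is $L/2$-smooth and has gradient norm at most $\sigma/2$. Since $\eta S\le\Delta/\varepsilon$, their average satisfies

$$|f^{\rm bg}|\le20(2k+1)wY\le0.006\Delta.\tag{15}$$

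Define $y=y(x)\in\mathbb R^k$ and a function $G$ by

$$y^j=x^j-x^{k+j}-(m_0-Y),\qquad G(y)=\frac{\langle\omega,y\rangle}{\sqrt k}-\frac{\|y\|}2 .$$

The function $G$ is $3/2$-Lipschitz, positively homogeneous and superadditive. If $G(y)>0$, the cosine $\vartheta$ of the angle between $y$ and $\omega$ lies in $(\frac12,1]$. Hence

$$G(\nabla G(y))=1-\frac\vartheta2-\frac12\sqrt{\frac54-\vartheta}\ \ge\ \frac12-\frac{\sqrt3}4\ \ge\ \frac1{16}.\tag{16}$$

Let $\phi$ vanish on $(-\infty,0]$, equal $1$ on $[1,\infty)$, and satisfy $\phi'(z)=4\min\{z,1-z\}$ on $[0,1]$. Put $R=C_1\max\{\sqrt{\Delta/L},\Delta/\sigma\}$ and

$$H(x)=-0.98\Delta\;\phi\Big(\frac{x^0-2Y}R\Big)\,\phi\Big(\frac{G(y)}R\Big),\qquad f_i=f_i^{\rm bg}+H .$$

For $y\ne0$, we have $\|\nabla^2G(y)\|\le1/(2\|y\|)$ and $\phi'(G(y)/R)\le2\|y\|/R$. It follows that $H$ is $C\Delta/R^2$-smooth, including at $y=0$, and that $\|\nabla H\|\le C\Delta/R$. For large $C_1$, these bounds are at most $L/2$ and $\sigma/2$. With (15), this gives $f\in\mathcal F_n$ and $f(0)=0$.

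Put $h=\Gamma r\sqrt k$. By Lemma 2, $h\le\Gamma\sqrt{2\Delta/L}$, so we may assume $h\le R/10$. Also $R/Y=O(\sqrt{k/\min\{K,M\}})\to0$.

### C.2 SGD reaches a low loss

Let the *free process* run (7) in each of the $2k+1$ coordinates, with the same indices and noise as SGD. For $t\ge S$, let $W_t$ be the total Gaussian noise added to $y$ from time $S$ to time $t$. Consider two events.

1. In each of these coordinates, the martingale part of the free process stays within $0.01Y$ of zero up to time $S$, and the accumulated Gaussian noise stays within $0.01Y$ of zero up to time $T$.
2. The free process satisfies $\|y_S-\Gamma r\omega\|+\max_{S\le t\le T}\|W_t\|\le h/6$.

By Doob's inequality and a union bound, the first event fails with probability at most $C\eta^2\sigma^2T/Y^2\le Ck/K\to0$. By Lemma 2(b), $r\ge\eta s\sqrt T$ and Doob's inequality, the left side in the second event has second moment at most $Ckr^2$. That event fails with probability at most $C/\Gamma^2$. Both events therefore hold with probability at least $0.998$, and we assume them from now on.

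Up to time $S$, all coordinates of the free process lie in $[-0.01Y,2.01Y]$, and $x_t^0\le1.01Y$. Neither the cutoff nor $H$ acts, so SGD equals the free process. At time $S$, the coordinates $x^1,\dots,x^{2k}$ lie in $[0.24Y,2.01Y]$.

As long as these coordinates remain in $[Y/8,9Y]$, their background velocities all equal $w$ and cancel in $y$. Thus

$$y_t=y_S+W_t+\sum_{j=S}^{t-1}\alpha_j\nabla G(y_j),\qquad\alpha_j=\frac{1.96\,\eta\Delta}R\,\phi\Big(\frac{x_j^0-2Y}R\Big)\phi'\Big(\frac{G(y_j)}R\Big)\in[0,R].$$

Since $G(\Gamma r\omega)=h/2$, the second event gives $G(y_S+W_t)\ge h/4$. Superadditivity and (16) then give

$$G(y_t)\ge\Sigma_t:=\frac h4+\frac1{16}\sum_{j=S}^{t-1}\alpha_j.\tag{17}$$

We have $\alpha_t=0$ once $\Sigma_t\ge R$, so $\sum_j\alpha_j\le17R\le0.01Y$. This also bounds the displacement of each of $x^1,\dots,x^{2k}$ caused by $H$. By induction, they stay in $[0.21Y,5.04Y]$, and (17) holds up to time $T$.

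The drift of $x^0$ is nonnegative everywhere and at least $w$ on $[-Y,9Y]$. By the first event, $x_t^0\ge2.99Y\ge2Y+R$ for all $3S\le t\le T$. At these times the first factor $\phi$ in $H$ equals $1$.

Suppose that $G(y_t)<0.95R$ for all $3S\le t\le T$. Since $\phi'(z)\ge z/5$ on $[0,0.95]$, Eq. (17) gives

$$\Sigma_{t+1}\ge\Sigma_t\Big(1+\frac{\eta\Delta}{50R^2}\Big)\qquad(3S\le t<T).$$

Here $S\eta\Delta/R^2\ge\min\{K,M\}/(2C_1^2)$, which is of order $1/\varepsilon$. On the other hand, $h\ge\eta w/T$ gives $\log(R/h)=O(\log(1/\varepsilon))$. So $\Sigma_T>R$ for small $\varepsilon$, a contradiction.

Hence $G(y_t)\ge0.95R$ at some time $t$. The later terms $\alpha_j\nabla G(y_j)$ cannot decrease $G$, and $\|W_T-W_t\|\le h/3$. Thus $G(y_T)\ge0.95R-h/2\ge0.9R$. Since $\phi(0.9)=0.98$,

$$f(x_T)\le0.006\Delta-0.98^2\Delta\le-0.95\Delta .$$

### C.3 A cheaper algorithm does not

Take an algorithm of cost at most $cQ_0$. Stop it, with output $0$, if it attempts more than $q=\lfloor1000cQ_0\rfloor$ calls. For small $c$ we have $q\le T$. By Markov's inequality, stopping changes its output with probability at most $0.001$.

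Run the stopped algorithm on the background $f^{\rm bg}$. Let $\mathcal E$ be the event that some query point, or the output, satisfies $G(y)>0$. Both $H$ and $\nabla H$ vanish where $G\le0$. Outside $\mathcal E$, the run on $f$ is therefore identical, and (15) gives $f(\hat x)\ge-0.01\Delta$.

Let $\mathbb P$ be the joint law of $\omega$ and the transcript of this run, including its output. Let $\mathbb P'$ be the joint law when all $k$ tuples are instead drawn from $\mathcal P_-$, independently of $\omega$. For fixed $y$, Hoeffding's inequality bounds the probability over $\omega$ of $G(y)>0$ by $e^{-k/8}$. Hence

$$\mathbb P'(\mathcal E)\le(T+1)e^{-k/8}\le e^{-k/16}.$$

An IFO call to the background can be answered with one query to each tuple. Lemma 2(c) gives $\mathrm{KL}(\mathbb P\|\mathbb P')\le C\Gamma^2kq/Q_0$. By data processing applied to the indicator of $\mathcal E$,

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(\mathcal E))}\le\frac{16C\Gamma^2q}{Q_0}+\frac{12}k\le0.001,$$

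provided $c$ and $\varepsilon$ are small enough.

Averaged over the random instance, the failure probabilities of the two events in Theorem 4 sum to at most $0.004$. Some fixed instance has the same bound, which proves the theorem. □

## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.
- A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. *ICML*, 2015.
- Z. Allen-Zhu and E. Hazan. Variance reduction for faster non-convex optimization. *ICML*, 2016.
- B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Annals of Applied Probability*, 2005.
- J. Bi and S. R. Gunn. A stochastic gradient method with biased estimation for faster nonconvex optimization. arXiv, 2019.
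- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026a.
- F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026b.
- T. Chen, G. Giannakis, T. Sun and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.
- A. Defazio and L. Bottou. On the ineffectiveness of variance reduced optimization for deep learning. *NeurIPS*, 2019.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
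- S. Heinrich and B. Milla. The randomized complexity of initial value problems. *Journal of Complexity*, 2008.
- C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *Journal of the ACM*, 2021.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- Z. Li, H. Bao, X. Zhang and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
- D. Maclaurin and R. P. Adams. Firefly Monte Carlo: Exact MCMC with subsets of data. *UAI*, 2014.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1978.
- Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
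- S. J. Reddi, A. Hefny, S. Sra, B. Póczos and A. Smola. Stochastic variance reduction for nonconvex optimization. *ICML*, 2016.
- M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
- D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
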